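# Nonparametric Identification of Multivariate Mixtures by Partial Fractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article gives a short proof of the main theorem of Kasahara and Shimotsu (2010). The theorem identifies an $M$-component mixture of three conditionally independent variables under a rank condition and an eigenvalue condition on an $M\times M\times 2$ contingency table.

From the distribution of the data we form a scalar rational function, and we show that its residues are the components multiplied by their mixing proportions. The proof consists of one cancellation of matrix factors and one limit. It uses no eigenvectors, and it gives all the unknowns through a single formula. The same identity covers repeated eigenvalues, unknown $M$, and more than three variables.

Key words and phrases: finite mixture; identification; latent class model; matrix pencil; partial fractions

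## 1 Introduction

A finite mixture describes a population made up of a few groups whose membership is not recorded. In latent class analysis and its nonparametric extensions, the observed variables $W_1,\ldots,W_k$ are taken to be independent within each group, so that their distribution function is

$$F(w_1,\ldots,w_k)=\sum_{m=1}^{M}\pi^m F_1^m(w_1)\cdots F_k^m(w_k),\qquad \pi^m>0,\quad \sum_{m=1}^M\pi^m=1. \tag{1}$$

Throughout, $M$ is the least number of terms with which $F$ can be written in this way, and a *representation* is an expression (1) with $M$ terms. The model is *identified* if all representations agree up to the order of their terms.

Hall and Zhou (2003) study identification with two components, and Allman, Matias, and Rhodes (2009) treat general $M$. The main theorem of Kasahara and Shimotsu (2010, Proposition 2; hereafter KS) gives an observable condition for $k=3$. Reduce the data to an $M\times M\times2$ table, let $Q$ be its first layer, and let $P$ be the sum of its two layers. If $P$ is nonsingular and $QP^{-1}$ has distinct eigenvalues, then the model is identified.

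The proofs known to us follow three routes. The first finds one factor of the table as a matrix of eigenvectors and then solves for the others. It goes back to Green (1951), Anderson (1954), and Jennrich (see Harshman 1970). Versions of it appear in Leurgans, Ross, and Abel (1993), Chang (1996), Rhodes (2010, Lemma 1), KS, and Bonhomme, Jochmans, and Robin (2016). The second route finds all the product elements of an observable linear space and then solves for the remaining factor (Jiang and Sidiropoulos 2004; see also Kanamori, Hirose, and Yamamoto 2026). The third appeals to the theorem of Kruskal (1977) or its generalization by Lovitz and Petrov (2023), which are stronger results with longer proofs.

This article replaces recovery in stages by one identity. For every product event $S$ there are observable vectors $u_S$ and $v_S$ such that

$$u_S\,(tP-Q)^{-1}v_S=\sum_{m=1}^M\frac{\pi^m\Pr(S\mid m)}{t-d^m}, \tag{2}$$

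where $d^1,\ldots,d^M$ are the eigenvalues of $QP^{-1}$. The data determine the left side. When the $d^m$ are distinct, the data therefore determine each numerator on the right, which is the theorem.

The ingredients have precedents. The factorization of $P$ and $Q$ is the one used in the eigenvector proofs, and vectors like $u_S$ and $v_S$ occur in the last step of the proof in KS. Cancelling unknown factors in a product of observable matrices is the device behind observable operator models (Jaeger 2000; Hsu, Kakade, and Zhang 2012). Reading a linear system from the partial fractions of its transfer function is due to Gilbert (1963). The residues of a resolvent are spectral projectors (Kato 1966), and Sivan (2026) uses such projectors to isolate the terms of a tensor decomposition before factoring and rescaling them. Our contribution is the observation that, with $u_S$ and $v_S$ on either side, the residue is already the whole weighted component. To our knowledge, this has not been used to prove identification.

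Section 2 sets up the notation and recalls a lower bound on $M$. Section 3 states the identification results and compares the argument with earlier ones. Section 4 works through an example. The Appendix contains the proofs, which use no cited result; the main theorem is proved in Section 5.2.

## 2 Nonparametric identification of a lower bound on $M$

Let $X$, $Y$, and $Z$ be random variables or vectors with values in $\mathcal X$, $\mathcal Y$, and $\mathcal Z$. Write $\mu_x^m$, $\mu_y^m$, and $\mu_z^m$ for their laws in component $m$, and $F_x^m$, $F_y^m$, and $F_z^m$ for the corresponding distribution functions. All sets below are measurable. For a rectangle $S=A\times B\times C$, the model reads

$$\Pr\big((X,Y,Z)\in S\big)=\sum_{m=1}^M\pi^m\mu^m(S),\qquad \mu^m(S)=\mu_x^m(A)\,\mu_y^m(B)\,\mu_z^m(C). \tag{3}$$

Choose finitely many cells $\delta_a^x\subseteq\mathcal X$ and $\delta_b^y\subseteq\mathcal Y$, and one cell $\delta^z\subseteq\mathcal Z$. The cells need not be disjoint or exhaustive. Define the observable matrices $P$ and $Q$ by

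$$P_{ab}=\Pr(X\in\delta_a^x,\,Y\in\delta_b^y),\qquad Q_{ab}=\Pr(X\in\delta_a^x,\,Y\in\delta_b^y,\,Z\in\delta^z).$$

Given a representation, put $d^m=\mu_z^m(\delta^z)$ and define the unobservable matrices

$$(L_x)_{am}=\mu_x^m(\delta_a^x),\quad (L_y)_{bm}=\mu_y^m(\delta_b^y),\quad V=\operatorname{diag}(\pi^1,\ldots,\pi^M),\quad D=\operatorname{diag}(d^1,\ldots,d^M).$$

When the cells form partitions, $P$, $Q$, $P-Q$, $D$, and $I-D$ are the matrices that KS call $P_\Delta$, $P_{\Delta,1}$, $P_{\Delta,2}$, $D_1$, and $D_2$.

The following bound is Corollary 1 of KS. We need it only when $M$ is unknown.

**Proposition 1** *For every choice of cells, $\operatorname{rank}(P)\le M$.*

## 3 Nonparametric identification by partial fractions

### 3.1 Identification with known $M$

Take $M$ cells for $X$ and $M$ cells for $Y$. For a rectangle $S=A\times B\times C$, define a row vector $u_S$ and a column vector $v_S$ by

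$$(u_S)_b=\Pr(X\in A,\,Y\in\delta_b^y),\qquad (v_S)_a=\Pr(X\in\delta_a^x,\,Y\in B,\,Z\in C),$$

and set

$$R_S(t)=u_S\,(tP-Q)^{-1}v_S. \tag{4}$$

This function depends only on the distribution $F$ of the data.

**Proposition 2** *Suppose that the $M\times M$ matrix $P$ is nonsingular.*

*(a) In every representation, $d^1,\ldots,d^M$ are the eigenvalues of $QP^{-1}$, counted with multiplicity. For every rectangle $S$ and every $t$ that is not an eigenvalue,*

$$R_S(t)=\sum_{m=1}^M\frac{\pi^m\mu^m(S)}{t-d^m}. \tag{5}$$

*(b) Suppose also that the eigenvalues are distinct, say $\lambda_1<\cdots<\lambda_M$, and number the components so that $d^m=\lambda_m$. Then*

$$\pi^m\mu^m(S)=\lim_{t\to\lambda_m}(t-\lambda_m)\,R_S(t). \tag{6}$$

*Hence $F$ determines $\pi^m$, $F_x^m$, $F_y^m$, and $F_z^m$ for every $m$.*

*(c) If, in addition, the cells partition $\mathcal X$ and $\mathcal Y$, then $P$ and $Q$ alone determine $L_x$, $L_y$, $V$, and $D$.*

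Parts (b) and (c) are the two assertions of Proposition 2 of KS, with no added assumption.

**Remark 1**

1. Formula (6) with $S=\mathcal X\times\mathcal Y\times\mathcal Z$ gives $\pi^m$. With $S=(-\infty,x]\times(-\infty,y]\times(-\infty,z]$, it gives the whole term $\pi^mF_x^m(x)F_y^m(y)F_z^m(z)$.

2. The scale takes care of itself. Each of $u_S$ and $v_S$ carries one factor $\pi^m$, and the inverse matrix removes one.

To compare the proofs, note that KS begin with the same factorization of $P$ and $Q$ and the same identification of the eigenvalues. They then take five further steps:

1. They obtain the columns of $L_x$ up to scale, using the uniqueness of eigenvectors for simple eigenvalues.
2. They fix the scales by the column sums.
3. They solve a second eigenvector problem for $L_y$, whose columns are paired with those of $L_x$ through the eigenvalues.
4. They solve for $V$.
5. They solve three linear systems for $F_x^m$, $F_y^m$, and $F_z^m$.

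That argument can be trimmed. In the shortest form we know, one keeps steps 1 and 2, finds the weights and the laws of $(Y,Z)$ from $L_x^{-1}v_S$, and then finds the laws of $X$ from $u_S(VL_y')^{-1}$. This still needs a uniqueness argument, a normalization, and two further recoveries, each using the output of the one before. The route through product elements also has stages. One must show that a span is observable, that it contains no product distributions other than the components, and that the coefficients on them are unique.

Section 5.2 replaces these stages by the cancellation (8) and a scalar limit. The underlying spectral structure is the same as in the eigenvector proof, but no unknown matrix has to be identified on the way to another.

Because (5) does not require distinct eigenvalues, it also shows what happens when some of them coincide.

**Corollary 1** *Suppose that the $M\times M$ matrix $P$ is nonsingular.*

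*(a) For each eigenvalue $\lambda$ of $QP^{-1}$, $F$ determines $\sum_{m:\,d^m=\lambda}\pi^m\mu^m$. In particular, each simple eigenvalue identifies one component and its weight.*

*(b) If $\mu_z^1,\ldots,\mu_z^M$ are pairwise distinct in some representation, then the model is identified.*

Part (b) is the counterpart of Corollary 2 of KS.[^1] Its finite version is classical (see Rhodes 2010, Corollary 2).

[^1]: KS ask that the matrices $P_{\Delta,h}P_\Delta^{-1}$, for several cells $\delta_h^z$, have $M$ linearly independent eigenvectors among them. Taken literally this always holds, since each of these matrices is diagonalizable. In line with the proof of their Proposition 3(b), we read the condition as saying that any two components differ on some cell $\delta_h^z$.

### 3.2 Identification with unknown $M$

Now allow any number of cells, and let $r=\operatorname{rank}(P)\ge1$. Formula (6) suggests the following procedure.

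**Step 1.** Keep $r$ cells for $X$ and $r$ cells for $Y$ that give a nonsingular submatrix of $P$. Form $P$, $Q$, and $R_S$ from these cells only.

**Step 2.** Check that $\det(tP-Q)$ has $r$ distinct real roots $\lambda_1<\cdots<\lambda_r$. Put $G_j(S)=\lim_{t\to\lambda_j}(t-\lambda_j)R_S(t)$. These limits exist by Cramer's rule.

**Step 3.** Check that, as a function of the rectangle $S$, each $G_j$ is a positive multiple of a product of three probability measures, and that $\sum_jG_j(S)=\Pr((X,Y,Z)\in S)$.

**Proposition 3** *The checks in Steps 2 and 3 succeed if and only if $r=M$ and $d^1,\ldots,d^M$ are distinct in some representation. In that case the model is identified, and $G_m=\pi^m\mu^m$ after reordering the components.*

This gives the identification conclusion of Proposition 4 of KS by a different procedure, without generalized inverses. When $r=M$, their conditions amount to requiring that the probabilities of the chosen cell of $Z$ be distinct across components and nonzero. Here a zero probability is allowed. As in KS, the components are not recovered when $r<M$.

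### 3.3 The $k$-variate case

For $k>3$, divide $W_1,\ldots,W_k$ into three nonempty groups and call them $X$, $Y$, and $Z$. This yields Corollary 3 of KS.

**Corollary 2** *Suppose that, for some grouping and some choice of cells, $P$ is a nonsingular $M\times M$ matrix and $QP^{-1}$ has distinct eigenvalues. Then $F$ determines all the $\pi^m$ and $F_j^m$ in (1), up to the order of the components.*

## 4 Example

Let $M=2$, let $X$, $Y$, and $Z$ take the values 1 and 2, and let $\delta^z=\{1\}$. Suppose that

$$P=\frac1{144}\begin{pmatrix}27&27\\33&57\end{pmatrix},\qquad Q=\frac1{144}\begin{pmatrix}15&12\\13&20\end{pmatrix}.$$

Then $\det(tP-Q)=\frac1{32}(t-\frac13)(t-\frac23)$, and (4) gives the following functions.

| $S$ | $144\,u_S$ | $144\,v_S'$ | $R_S(t)$ |
|---|---|---|---|
| whole space | $(60,84)$ | $(54,90)$ | $\dfrac{3/4}{t-1/3}+\dfrac{1/4}{t-2/3}$ |
| $\{X=1\}$ | $(27,27)$ | $(54,90)$ | $\dfrac{3/16}{t-1/3}+\dfrac{3/16}{t-2/3}$ |
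| $\{Y=1\}$ | $(60,84)$ | $(27,33)$ | $\dfrac{1/4}{t-1/3}+\dfrac{1/6}{t-2/3}$ |

The first row shows that the mixing proportions are $3/4$ and $1/4$. The poles give the probabilities of $Z=1$, and the other numerators, divided by the proportions, give those of $X=1$ and $Y=1$. Thus the probabilities of $X=1$, $Y=1$, and $Z=1$ are $(\frac14,\frac13,\frac13)$ in the first component and $(\frac34,\frac23,\frac23)$ in the second.

## 5 Appendix: proofs

### 5.1 Proof of Proposition 1

By (3), $P=L_xVL_y'$, and $V$ is $M\times M$. $\square$

### 5.2 Proof of Proposition 2

Fix any representation and any $S=A\times B\times C$. Let $\alpha$ be the row vector with entries $\mu_x^m(A)$, and let $\beta$ be the column vector with entries $\mu_y^m(B)\mu_z^m(C)$. Applying (3) entry by entry gives

$$u_S=\alpha VL_y',\qquad tP-Q=L_xV(tI-D)L_y',\qquad v_S=L_xV\beta. \tag{7}$$

Since $P=L_xVL_y'$ is nonsingular, so are its three square factors. By (7), $\det(tP-Q)=\det(P)\prod_m(t-d^m)$, so the $d^m$ are the eigenvalues of $QP^{-1}$. For any other $t$,

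$$R_S(t)=\alpha VL_y'\,(L_y')^{-1}(tI-D)^{-1}(L_xV)^{-1}\,L_xV\beta=\alpha V(tI-D)^{-1}\beta=\sum_{m=1}^M\frac{\pi^m\mu^m(S)}{t-d^m}. \tag{8}$$

This proves (a).

For (b), multiply (8) by $t-\lambda_m$ and let $t\to\lambda_m$. Only the $m$-th term survives, which gives (6). The right side of (6) depends only on $F$, so every representation has the same $\pi^m\mu^m$. Its total mass is $\pi^m>0$, and its marginals divided by $\pi^m$ are $\mu_x^m$, $\mu_y^m$, and $\mu_z^m$.

For (c), take $S$ to be $\mathcal X\times\mathcal Y\times\mathcal Z$, $\delta_a^x\times\mathcal Y\times\mathcal Z$, or $\mathcal X\times\delta_b^y\times\mathcal Z$. In each case $u_S$ is a sum of rows of $P$, and $v_S$ is a sum of columns of $P$. Thus (6) expresses $\pi^m$, $\pi^m(L_x)_{am}$, and $\pi^m(L_y)_{bm}$ through $P$ and $Q$ alone. Finally, $D=\operatorname{diag}(\lambda_1,\ldots,\lambda_M)$. $\square$

### 5.3 Proof of Corollary 1

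For (a), multiply (5) by $t-\lambda$ and let $t\to\lambda$.

For (b), let $g$ be a bounded measurable function on $\mathcal Z$. Replace $Q$ and $d^m$ by

$$(Q_g)_{ab}=E\big[1\{X\in\delta_a^x,\,Y\in\delta_b^y\}\,g(Z)\big],\qquad d^m_g=\int g\,d\mu_z^m.$$

Equation (7) still holds, and hence so do parts (a) and (b) of Proposition 2.

In the given representation, choose sets $C_1,\ldots,C_n$ such that any two of the $\mu_z^m$ differ on at least one of them. Put $g=\sum_{h=1}^n s^h1_{C_h}$. For $i\ne j$, the difference $d_g^i-d_g^j$ is a nonzero polynomial in $s$. Fix a real $s$ that is a root of none of these finitely many polynomials. Then $Q_gP^{-1}$ has distinct eigenvalues. With $g$ fixed, this matrix depends only on $F$, so Proposition 2(b) applies to every representation. $\square$

### 5.4 Proof of Proposition 3

Suppose that $r=M$ and that the $d^m$ are distinct in some representation. Apply Proposition 2(a) and (b) to the cells kept in Step 1. The roots in Step 2 are the $d^m$, and after reordering, $G_m=\pi^m\mu^m$ in every representation. Hence both checks succeed and the model is identified.

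Conversely, suppose that both checks succeed. Then the $G_j$ express $F$ as a mixture of $r$ product distributions, so $M\le r$. Proposition 1 gives $r\le M$. Thus $r=M$, and by Proposition 2(a) the $d^m$ are the distinct roots found in Step 2. $\square$

### 5.5 Proof of Corollary 2

After grouping, every representation (1) gives an expression (3) with $M$ terms. By Proposition 1, no expression (3) has fewer terms. Proposition 2(b) therefore determines $\pi^m$, $\mu_x^m$, $\mu_y^m$, and $\mu_z^m$. Each $F_j^m$ is a marginal distribution function of one of these three laws. $\square$
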